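# PairF1: Up to an Additive ε, the Approximation Threshold for the F1 Score in Correlation Clustering Is 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-efficient correlation clustering algorithms are analyzed by counting disagreements, but they are evaluated by their pairwise $F_1$ score. We study $F_1$ as the objective. Let $F^*$ be the best score of any clustering of an $n$-vertex graph. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that reaches $F^*/(2-F^*)-\varepsilon\ge F^*/2-\varepsilon$. The factor $1/2$ is optimal: for every $\delta>0$ there is an $\varepsilon>0$ for which reaching $(1/2+\delta)F^*-\varepsilon$ is NP-hard.

The algorithm also works in the two-oracle model of Silwal et al. (2023), with arbitrary weak scores. Suppose some prefix of the weak ranking of pairs has precision at least $1/(1+\gamma)$ and recall $1-\mu$. Then $O((1+\gamma)n/\varepsilon^2)$ strong queries give the same guarantee, less $2\mu$. This query bound is optimal for small constant $\varepsilon$ and $15\le\gamma\le n/2-1$. Finally, removing the additive $\varepsilon$, at any constant ratio, would solve a gap version of Densest $k$-Subgraph.

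## 1 Introduction

When each similarity judgment costs a call to a large model, a clustering algorithm can see only a small part of its input. Silwal et al. (2023) proposed to choose that part with a second, cheap signal, such as embedding similarity. Their algorithm `KwikBucks` improves substantially on its baselines. Their main measure of quality is the pairwise $F_1$ score, the harmonic mean of the precision and recall of the co-clustered pairs.

Their theorem leaves three gaps between analysis and evaluation. It bounds disagreements rather than $F_1$. Its additive error $\varepsilon n^2$ can exceed the number of edges of a sparse graph. It also assumes an idealized weak oracle that never misses an edge, whereas an embedding supplies only a ranking.

The first gap cannot be closed by minimizing disagreements more accurately. In a clustering with the fewest disagreements, every cluster has edge density at least $1/2$. On $G(n,0.4)$ such clusters have size $O(\log n)$, so the exact optimum has score $o(1)$, while a single cluster has score close to $4/7$. Similarly, on $K_{d,d}$ the pivot algorithm of Ailon et al. (2008) has score $O(1/d)$, while a single cluster has score above $2/3$.

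We therefore ask what $F_1$ score can be guaranteed, and with how many expensive queries. Our contributions are:

- **An algorithm for $F_1$.** For fixed $\varepsilon$, we reach $F^*/(2-F^*)-\varepsilon$ in polynomial time on graphs of every density. With a weak ranking, $O((1+\gamma)n/\varepsilon^2)$ strong queries suffice. The extra loss is twice the fraction of edges that the ranking misses at precision $1/(1+\gamma)$ (Theorem 2.1).
- **Matching NP-hardness.** The ratio $1/2$ cannot be improved for all $\varepsilon$, even if the whole graph is known (Corollary 3.2). For every sufficiently large fixed integer $\ell$, it is hard to recover noticeably more than half the recall of a clustering with precision $1$ and recall $1/\ell$, even if any constant precision is accepted (Theorem 3.1).
- **Two further lower bounds.** A purely multiplicative guarantee is as hard as gap Densest $k$-Subgraph (Theorem 3.3). For $15\le\gamma\le n/2-1$, our guarantee requires $\Omega(\gamma n)$ queries (Proposition 3.4).

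### 1.1 Related Work

**Correlation clustering** was introduced by Bansal et al. (2004). For minimizing disagreements, the best ratio has fallen from $1.485+\varepsilon$ (Cao et al., 2024) to $1.3865+\varepsilon$ (García-Soriano & Schohn, 2026), and then to just below $4/3$ (Azizeddin & Kipouridis, 2026). Cao et al. (2024) prove hardness for $24/23-\varepsilon$.

These algorithms do bound $F_1$ when $F^*$ is large. With $J^*=F^*/(2-F^*)$, a $c$-approximation has Jaccard index at least $1-c(1/J^*-1)$. For $c=4/3$, this bound is vacuous when $F^*\le8/11$ and beats ours only when $F^*>8/9$. We know of no earlier guarantee for $F_1$ that covers all constant values of $F^*$, and of no tight hardness result.

**Related objectives.** LambdaCC (Veldt et al., 2018) weights the two kinds of errors differently and minimizes their sum. Maximum Edge Clique Partition (Dessmark et al., 2006) maximizes recall at precision exactly $1$, and has a constant-factor approximation when maximum cliques can be found. Silwal et al. (2023, Lemma D.2) show that on a random graph no clustering has both high precision and high recall. Our trade-off is computational: a better clustering exists but is hard to find.

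**Clustering with few queries.** Bressan et al. (2019) and García-Soriano et al. (2020) obtain $3\,\mathrm{OPT}+O(n^3/Q)$ disagreements from $Q$ queries. With adjacency lists, multiplicative bounds on disagreements need only $\tilde O(n)$ time (Assadi & Wang, 2022; Cao et al., 2025). Mazumdar & Saha (2017) and Bateni et al. (2024) study cheap signals with random errors.

**Techniques we borrow.** Linearizing a ratio goes back to Dinkelbach (1967). Our rounding is the cluster-based rounding of Kleinberg & Tardos (2002), Cohen-Addad et al. (2023) and Cao et al. (2024). The localization step in Lemma A.1 is a weighted form of Lemma 5.2 of García-Soriano & Schohn (2026), whose LP solver may offer another route to our relaxation. Linearizing a cluster by sampling follows Arora et al. (1999) and Barman (2015). Fitting a proxy graph to a sample follows Assadi et al. (2025), and we use Grothendieck's inequality as Guédon & Vershynin (2016) do. Our NP-hardness proof starts from the coverage instances of Feige (1998) and Feige et al. (2004).

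### 1.2 Preliminaries and Notation

The graph $G=(V,E)$ has $n$ vertices and $m\ge1$ edges. For a clustering (partition) $\mathcal C$, let $p(\mathcal C)$ count the unordered pairs that share a cluster, and let $t(\mathcal C)$ count those that are edges. Precision is $t/p$ and recall is $t/m$.

**Definition 1.1** ($F_1$ score). *The score of $\mathcal C$ is $F(\mathcal C)=2t(\mathcal C)/(m+p(\mathcal C))$, and $F^*=\max_{\mathcal C}F(\mathcal C)$.*

More generally, for $a\in(0,1)$ let $F^{(a)}=t/(am+(1-a)p)$. These are the usual $F_\beta$ scores, and $F=F^{(1/2)}$. Write
$$\varphi(x)=\frac{x}{2-x}.$$
On $[0,1]$, $\varphi$ is increasing, convex and $2$-Lipschitz, and $x/2\le\varphi(x)\le x$. The quantity $\varphi(F)=t/(m+p-t)$ is the Jaccard index of $E$ and the set of co-clustered pairs.

A *weighted graph* is a symmetric matrix $W$ with entries in $[0,1]$ and zero diagonal. For a weighted graph, $t$, $m$ and the degrees $d(v)$ are sums of weights.

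**Definition 1.2** (Oracles; Silwal et al., 2023). *A strong query reveals whether a given pair is an edge. The weak oracle gives, at no cost, a real score from each vertex to each other vertex.*

## 2 Modelling the Weak Signal and Designing the Algorithm

Sort the unordered pairs in decreasing order of the larger of their two weak scores, breaking ties in a fixed way. We make no assumption about this order. Our guarantee depends on one point of its precision–recall curve.

**Definition 2.1** (Miss rate). *For $\gamma\ge0$, $\mu(\gamma)$ is the minimum of $|E\setminus H|/m$ over all prefixes $H$ of the order with $|H|\le(1+\gamma)|H\cap E|$.*

The empty prefix always qualifies. The algorithm does not need to know $\mu(\gamma)$. Since $\mu(n^2)=0$, we may assume $\gamma\le n^2$.

Our algorithm `PairF1` chooses a prefix, samples it, and fits a weighted graph to the answers. The fit is measured in the norm
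$$\|M\|_*=\max\{|\langle M,Y\rangle| : Y\succeq0,\ Y_{vv}=1\text{ for all }v\}.$$

It then computes and rounds a *fractional clustering*. This is a list of pairs $(z_\tau,x_\tau)$ with $z_\tau>0$, $x_\tau\in[0,1]^V$, $\sum_vx_\tau(v)\ge1$ and $\sum_\tau z_\tau x_\tau=\mathbf 1$. For such a list, put
$$y_{uv}=\sum_\tau z_\tau x_\tau(u)x_\tau(v),\qquad t(y)=\sum_{\{u,v\}}W_{uv}y_{uv},\qquad p(y)=\sum_{\{u,v\}}y_{uv}.$$

**Algorithm 1** `PairF1`$(\gamma,\varepsilon)$

1. For each prefix whose length is a power of two or $\binom n2$, query $\Theta((1+\gamma)\log n)$ uniform pairs from it. Accept the prefix if at least a $1/(3(1+\gamma))$ fraction of them are edges.
2. Let $H$ be the longest accepted prefix. If there is none, return singletons.
3. Set $\eta=\varepsilon/48$, $m_0=|H|/(4(1+\gamma))$ and $\theta=\min\{1,30n/(\eta^2m_0)\}$.
4. Query each pair of $H$ independently with probability $\theta$. Let $\hat A$ be the adjacency matrix of the edges found, divided by $\theta$.
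5. By semidefinite programming, find a weighted graph $W$ minimizing $\|W-\hat A\|_*$ up to an additive $\eta m_0$.
6. Return `Solve`$(W,\varepsilon/2,1/2)$.

**Algorithm 2** `Solve`$(W,\varepsilon,a)$

1. For each multiple $f$ of $\varepsilon/10$ in $[\varepsilon/2,1]$, compute the fractional clustering of Lemma A.1 with $\lambda=(1-a)f$ and $\eta=\min\{a,1-a\}\,\varepsilon/10$.
2. Apply `Round` to each of them $\Theta(\log n/(a\varepsilon))$ times.
3. Return the resulting clustering with the largest $F^{(a)}$ score on $W$.

**Algorithm 3** `Round`$((z_\tau,x_\tau)_\tau)$

1. Draw $\tau$ with probability proportional to $z_\tau$.
2. Draw a set $S$ containing each $v$ independently with probability $x_\tau(v)$.
3. Make the unclustered vertices of $S$ a cluster. Repeat until every vertex is clustered.

**Theorem 2.1.** *Fix any graph, any weak oracle, $\gamma\ge0$ and $\varepsilon\in(0,1)$. With probability $1-O(1/n)$,* `PairF1` *makes $O((1+\gamma)n/\varepsilon^2)$ strong queries in two nonadaptive batches, runs in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$, and returns a clustering with*
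$$F\ \ge\ \frac{F^*}{2-F^*}-2\mu(\gamma)-\varepsilon .$$

*Proof Sketch.* The proxy $W$ approximately preserves the score of every clustering with respect to $E\cap H$. Having score at least $2\lambda$ is the linear condition $t-\lambda p\ge\lambda m$. We describe each cluster by a constant number of sampled members, which turns the search for a fractional solution into an explicit linear program. The total sampling error is a small multiple of $m+p$, which is the denominator of $F$. Rounding joins each pair with probability $\varphi(y_{uv})$, and convexity shows that a fractional score $f$ becomes at least $\varphi(f)$. Appendix A gives the full proof. $\square$

Assumption 2.1 of Silwal et al. (2023) gives each vertex $v$ a list of at most $(1+\gamma)d(v)$ vertices that contains all its neighbors.

**Corollary 2.2.** *Under that assumption, $O((1+\gamma)n/\varepsilon^2)$ strong queries give, with probability $1-O(1/n)$, a score of at least $\varphi(F^*)-\varepsilon$ in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$. With unlimited time, the same queries give $F^*-\varepsilon$.*

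When the graph is known, `Solve` gives the analogous guarantee for every fixed $F_\beta$ score (Lemma A.3). Weighting precision heavily gives the following.

**Corollary 2.3.** *Fix $\varepsilon\in(0,1)$. Suppose $G$ is known and has a clustering with precision $1$ and recall $\rho$. Then a clustering with precision at least $1-\varepsilon$ and recall at least $\rho/(2-\rho)-\varepsilon$ can be found in randomized polynomial time.*

## 3 Computational Trade-offs Between Precision and Recall

Corollary 2.3 gives up about half the recall when $\rho$ is small. No constant sacrifice of precision recovers it.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is a $D$ with the following property. For every fixed integer $\ell\ge D$ and every fixed $P_0\in(0,1]$, it is NP-hard to distinguish between these cases:*

- *YES: some clustering has precision $1$ and recall $1/\ell$.*
- *NO: every clustering with precision at least $P_0$ has recall at most $(1/2+\delta)/\ell$.*

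*Proof Sketch.* We turn a hard coverage instance into a union of cliques with tiny pairwise intersections. A cluster of constant density then gains almost nothing by mixing cliques. In the YES case, $K$ cliques partition the vertices. In the NO case, any $xK$ cliques cover at most about a $1-e^{-x}$ fraction of them. The best possible cluster sizes therefore decay like $e^{-x}$, and the number of captured edges falls by the factor $\int_0^\infty e^{-2x}dx=1/2$. Appendix B gives the full proof. $\square$

**Corollary 3.2.** *For every $\delta>0$ there is an $\varepsilon>0$ such that finding a clustering with $F\ge(1/2+\delta)F^*-\varepsilon$ is NP-hard, even when $G$ is known.*

We next explain the additive term. The density of a graph is the fraction of its pairs that are edges.

**Theorem 3.3.** *There is a randomized polynomial-time reduction with the following property. Its input is an $h$-vertex graph $G_0$ with at least one edge and an integer $2\le k\le h$. With probability $1-o(1)$, its output $G$ satisfies:*

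- *If $G_0$ has a $k$-clique, then $F^*\ge1/(100h^2)$.*
- *If every $k$-vertex subgraph of $G_0$ has density at most $\eta\in[1/h,1]$, then $F^*\le16\sqrt\eta/h^2$.*

The Almost-Exponential Time Hypothesis says that 3SAT on $N$ variables has no $2^{N^{1-c}}$-time algorithm for any $c>0$. Under it, Manurangsi (2026, Theorem 1) shows that these two cases for $G_0$ cannot be distinguished in polynomial time when $\eta=2^{-(\log h)^{1-\xi}}$, for any fixed $\xi\in(0,1)$. His reduction is deterministic. So if the hypothesis holds for randomized algorithms, no polynomial-time algorithm guarantees $F\ge cF^*$ for a constant $c>0$. Under the same assumption, the time in Theorem 2.1 cannot be made polynomial in $1/\varepsilon$.

**Proposition 3.4.** *Let $15\le\gamma\le n/2-1$. Suppose an algorithm returns $F\ge\varphi(F^*)-0.1$ with probability at least $0.99$ on every instance with $\mu(\gamma)=0$. Then its strong query budget is $\Omega(\gamma n)$.*

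## 4 Conclusion

Up to an arbitrarily small additive error, the optimal polynomial-time ratio for pairwise $F_1$ is $1/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A weak ranking with constant precision and nearly full recall lets us approach this ratio with $O(n)$ strong queries.

Our hard instances have small constant $F^*$, and the best guarantee at each larger value of $F^*$ remains open. We do not claim that the dependence on $\varepsilon$ or $\mu$ is optimal. The running time is exponential in $\mathrm{poly}(1/\varepsilon)$, and we report no experiments.

## A Omitted Proofs of Section 2

### A.1 Computing a Fractional Clustering

In this subsection, $\mathrm{val}=t-\lambda p$.

**Lemma A.1.** *Let $W$ be a weighted graph and let $0<\eta\le\lambda<1$. In time $2^{\mathrm{poly}(1/\eta)}\mathrm{poly}(n)$ one can compute a fractional clustering such that, for any fixed clustering $\mathcal C$, with probability at least $1-n^{-3}$,*
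$$\mathrm{val}(y)\ge\mathrm{val}(\mathcal C)-3\eta\,(m+p(\mathcal C)).$$

*Proof.* **Step 1: cleaning the benchmark.** Apply the following operations to $\mathcal C$ for as long as possible.

- If a cluster has a bipartition $(X,Y)$ with $W(X,Y)<\lambda|X||Y|$, split it. This increases $\mathrm{val}$.
- If $v$ lies in a non-singleton cluster $C$ and $d(v)>|C|/\eta$, isolate $v$. This decreases $\mathrm{val}$ by at most $|C|<\eta d(v)$, and it happens at most once per vertex.

The result $\mathcal D$ satisfies $\mathrm{val}(\mathcal D)\ge\mathrm{val}(\mathcal C)-2\eta m$ and $p(\mathcal D)\le p(\mathcal C)$.

**Step 2: localization.** For $2\le s\le n$, let $V_s=\{u:d(u)\le s/\eta\}$. For $v\in V_s$, define
$$U_1=\{v\}\cup\{u\in V_s:W_{uv}\ge\lambda/2\},\qquad U_{j+1}=U_j\cup\{u\in V_s:W(u,U_j)\ge\lambda^2s/4\}.$$
Let $L=\lceil(2/\lambda)\ln(4/\lambda)\rceil+2$ and $U(v,s)=U_L$. The degree bound gives $|U_1|\le3s/(\eta\lambda)$ and $|U_{j+1}|\le(1+4/(\eta\lambda^2))|U_j|$. Hence $|U(v,s)|\le Ks$, where $K=(5/(\eta\lambda^2))^L$.

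We claim that $C\subseteq U(v,s)$ whenever $v\in C\in\mathcal D$ and $|C|=s\ge2$. Note that $C\subseteq V_s$. We use the following fact: if numbers in $[0,1]$ have average at least $\lambda$, then at least a $\lambda/2$ fraction of them are at least $\lambda/2$.

Applied to the cut $(\{v\},C\setminus\{v\})$, the fact gives $|U_1\cap C|\ge\lambda s/2$. Now apply it to the cut $X=C\cap U_j$, $Y=C\setminus U_j$. At least $\lambda|Y|/2$ vertices $u\in Y$ have $W(u,X)\ge\lambda|X|/2\ge\lambda^2s/4$, so they enter $U_{j+1}$.

It follows that $|C\setminus U_{L-1}|\le\lambda s/4$. Each remaining vertex has weight at least $\lambda(s-1)-\lambda s/4\ge\lambda s/4$ into $U_{L-1}$, so it enters $U_L$. This proves the claim.

**Step 3: sampling types.** Let $\tilde W=W+\lambda I$ and $r=\lceil16/\eta^2\rceil$. For each $(v,s)$, draw $\lceil8K^r\ln n\rceil$ independent uniform tuples $(u_1,\dots,u_r)\in U(v,s)^r$. Each tuple defines a *type* $\tau$, with
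$$s_\tau=s,\qquad g_\tau=\frac sr\sum_{i=1}^r\tilde We_{u_i}.$$

Fix $v\in C\in\mathcal D$ with $|C|=s\ge2$, and let $\mathrm{vol}(C)=\sum_{u\in C}(d(u)+1)$. A tuple drawn for $(v,s)$ lies in $C^r$ with probability at least $K^{-r}$. Conditioned on this, $g_\tau$ has mean $\tilde W\mathbf 1_C$. Since $\|\tilde We_u\|_2^2\le d(u)+1$, its mean squared error is at most $s\,\mathrm{vol}(C)/r$. By Markov's inequality, each tuple therefore satisfies
$$\|g_\tau-\tilde W\mathbf 1_C\|_2^2\le2s\,\mathrm{vol}(C)/r\tag{1}$$
with probability at least $K^{-r}/2$. So with probability at least $1-n^{-3}$, every non-singleton $C\in\mathcal D$ has its own type satisfying (1).

**Step 4: the linear program.** Let $\mathrm{top}_s(w)$ be the sum of the $s$ largest entries of $w$. Then
$$\mathrm{top}_s(w)=\max_{x\in[0,1]^V,\ \sum_vx(v)=s}\langle x,w\rangle=\min_{c\in\mathbb R}\Big(sc+\sum_v(w(v)-c)_+\Big),$$
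and $\mathrm{top}_s(w)\le\sqrt s\|w\|_2$. Take variables $z_\tau\ge0$ and $X_\tau\in[0,z_\tau]^V$, subject to $\sum_vX_\tau(v)=s_\tau z_\tau$ and $\sum_\tau X_\tau\le\mathbf 1$. Maximize
$$\sum_\tau\Big[\langle g_\tau,X_\tau\rangle-\mathrm{top}_{s_\tau}\big(z_\tau g_\tau-\tilde WX_\tau\big)-\lambda s_\tau^2z_\tau\Big].\tag{2}$$
By the formula for $\mathrm{top}_s$ as a minimum, this is a linear program. Its size is $2^{\mathrm{poly}(1/\eta)}\mathrm{poly}(n)$.

From an optimal solution, set $x_\tau=X_\tau/z_\tau$ whenever $z_\tau>0$. Fill the slack at each vertex with its singleton indicator, which does not change $y$. For $x\in[0,1]^V$ with sum $s$, and any $g$,
$$2\sum_{\{u,v\}}(W_{uv}-\lambda)x(u)x(v)=x^\top\tilde Wx-\lambda s^2\ge\langle g,x\rangle-\mathrm{top}_s(g-\tilde Wx)-\lambda s^2 .$$
So $2\,\mathrm{val}(y)$ is at least the optimum of (2).

To bound that optimum, give the type of each non-singleton $C\in\mathcal D$ the values $z_\tau=1$ and $X_\tau=\mathbf 1_C$. By (1), its term in (2) is at least
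$$\mathbf 1_C^\top\tilde W\mathbf 1_C-\lambda|C|^2-2|C|\sqrt{2\,\mathrm{vol}(C)/r}.$$
The first two terms sum over $C$ to $2\,\mathrm{val}(\mathcal D)$. With $p=p(\mathcal D)$, the non-singleton clusters satisfy $\sum|C|^2\le4p$ and $\sum\mathrm{vol}(C)\le2m+2p$. By Cauchy–Schwarz, the error terms sum to at most $8(m+p)/\sqrt r\le2\eta(m+p)$. Thus $\mathrm{val}(y)\ge\mathrm{val}(\mathcal D)-\eta(m+p)$, and Step 1 completes the proof. $\square$

### A.2 Rounding

**Lemma A.2.** *Let $a\in(0,1)$, $b=1-a$, $f\in(0,1]$ and $m>0$. If $t(y)\ge f\,(am+b\,p(y))$, then the output of* `Round` *satisfies $\mathbb E t\ge\varphi(f)\,(am+b\,\mathbb Ep)$.*

*Proof.* Let $Z=\sum_\tau z_\tau$. One draw contains both $u$ and $v$ with probability $y_{uv}/Z$, and at least one of them with probability $(2-y_{uv})/Z$. They are joined exactly when the first draw that meets $\{u,v\}$ contains both. This has probability $\varphi(y_{uv})$.

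Put $T=t(y)$, $N=p(y)-T$ and $\rho=T/m$. Jensen's inequality with weights $W_{uv}/m$ gives $\mathbb Et\ge m\varphi(\rho)=T/(2-\rho)$. Also $\mathbb E[p-t]=\sum(1-W_{uv})\varphi(y_{uv})\le N$.

Let $R=(am+bN)/T$. The hypothesis gives $R\le1/f-b$, and $N\ge0$ gives $\rho R\ge a$. Therefore
$$\frac{am+b\,\mathbb Ep}{\mathbb Et}\le b+(2-\rho)R\le b+2\Big(\frac1f-b\Big)-a=\frac2f-1=\frac1{\varphi(f)}.\qquad\square$$

**Lemma A.3.** *Fix $a\in(0,1)$, and let $f^*$ be the best $F^{(a)}$ score on a weighted graph $W$ with $m>0$. With probability $1-O(1/n)$,* `Solve`$(W,\varepsilon,a)$ *takes time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$ and returns a clustering with $F^{(a)}\ge\varphi(f^*)-\varepsilon$.*

*Proof.* Since $Z\le n$, each draw of `Round` contains a given vertex with probability at least $1/n$. Together with Lemma A.1, this gives the time bound.

We may assume $f^*>\varepsilon$. Then one of the values tried satisfies $f^*-0.4\varepsilon\le f\le f^*-0.3\varepsilon$. With $\lambda=bf$, an optimal clustering has
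$$t-\lambda p=afm+(f^*-f)(am+bp)\ge afm+3\eta(m+p).$$
Lemma A.1 gives $t(y)-\lambda p(y)\ge afm$, which is the hypothesis of Lemma A.2.

Let $f'=\varphi(f)-0.2\varepsilon$. Then $f'>0$ and $f'\ge\varphi(f^*)-\varepsilon$. For one run of `Round`, the variable $t-f'(am+bp)$ is at most $m$ and has mean at least $0.2\varepsilon am$. So it is nonnegative with probability at least $0.2\varepsilon a$, and in that case $F^{(a)}\ge f'$. With high probability, one of the repetitions succeeds. $\square$

### A.3 Proof of Theorem 2.1 and Its Corollaries

Step 1 of Algorithm 1 makes $O((1+\gamma)\log^2n)$ queries. The number made in Step 4 is binomial with mean at most $120(1+\gamma)n/\eta^2$. A Chernoff bound gives the stated budget. Write $\mu=\mu(\gamma)$. We may assume $\mu<1$, since otherwise the score guarantee is trivial.

**The prefix.** By Chernoff bounds, with probability $1-O(1/n)$ Step 1 accepts every tested prefix of precision at least $1/(2(1+\gamma))$, and none of precision below $1/(4(1+\gamma))$. A prefix attaining $\mu$ lies in a tested prefix at most twice as long, which is therefore accepted. So $E'=E\cap H$ has size $m'\ge\max\{(1-\mu)m,m_0\}$. We write $A'$, $t'$ and $F'$ for the adjacency matrix, edge count and score with respect to $E'$.

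**The proxy.** If $\theta=1$, then $\hat A=A'$. Otherwise fix $\sigma,\sigma'\in\{\pm1\}^V$. The quantity $\sigma^\top(\hat A-A')\sigma'$ is a sum of independent centered terms, each bounded by $2/\theta$, with total variance at most $4m'/\theta$. By Bernstein's inequality, it exceeds $\eta m'$ with probability at most $\exp(-\eta^2\theta m'/10)\le e^{-3n}$. Take a union bound over the $4^n$ choices of signs.

Grothendieck's inequality implies $\|M\|_*\le2\max_{\sigma,\sigma'}\sigma^\top M\sigma'$. Hence $\|\hat A-A'\|_*\le2\eta m'$. Since $A'$ is feasible in Step 5, $\|W-\hat A\|_*\le3\eta m'$, and so $\|W-A'\|_*\le5\eta m'$.

The co-membership matrix of a clustering is positive semidefinite with unit diagonal. Thus $|t_W-t'|\le2.5\eta m'$ for every clustering. The clustering with one cluster gives $|m_W-m'|\le2.5\eta m'$. Since $F_W\le1$, every clustering satisfies
$$|F_W-F'|=\frac{|2(t_W-t')+F_W\,(m'-m_W)|}{m'+p}\le8\eta.\tag{3}$$
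By Lemma A.3 and the Lipschitz bound on $\varphi$, the output has
$$F'\ge\varphi(\max F')-24\eta-\varepsilon/2=\varphi(\max F')-\varepsilon.$$

**The missed edges.** Let $\Pi$ be the set of co-clustered pairs of an optimal clustering of $G$. Then
$$\varphi(\max F')\ge\frac{|E'\cap\Pi|}{|E'\cup\Pi|}\ge\frac{|E\cap\Pi|-\mu m}{|E\cup\Pi|}\ge\varphi(F^*)-\mu .$$
Finally, $t\ge t'$ and $m'+p\ge(1-\mu)(m+p)$, so every clustering has $F\ge(1-\mu)F'\ge F'-\mu$. Combining the last three bounds proves the theorem. $\square$

*Proof of Corollary 2.2.* Give score $1$ to a pair if each endpoint lists the other, and score $0$ otherwise. At most $(1+\gamma)m$ pairs get score $1$, and they include $E$. So $\mu(\gamma)=0$ and Theorem 2.1 applies. With unlimited time, maximize $F_W$ exactly and use (3). $\square$

*Proof of Corollary 2.3.* If $\rho<\varepsilon$, clustering a single edge suffices. Otherwise run `Solve` with $a=\varepsilon^2/3$ and accuracy $a\varepsilon/10$. A clustering with precision $P$ and recall $R$ has $1/F^{(a)}=a/R+b/P$. Hence $1/\varphi(f^*)\le1+2a(1/\rho-1)\le5/3$. By Lemma A.3 the output has $1/F^{(a)}\le1/\varphi(f^*)+a\varepsilon$, and therefore
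$$a(1/R-1)+b(1/P-1)\le2a(1/\rho-1)+a\varepsilon .$$
Both terms on the left are nonnegative. So $1/R\le1/\varphi(\rho)+\varepsilon$ and $1/P-1\le2a/(b\rho)\le\varepsilon$, which give the two bounds. The algorithm need not know $\rho$: it falls back to a single edge if the output has precision below $1-\varepsilon$. $\square$

## B Omitted Proofs of Section 3

### B.1 Nearly Disjoint Blocks

Both reductions use the following lemma.

**Lemma B.1.** *Let $\zeta\in(0,1)$. Suppose a graph on $n_0$ vertices comes with vertex sets, called blocks, such that:*

- *every block has at most $\sigma$ vertices, and every edge lies inside a block;*
- *every vertex lies in at most $D$ blocks;*
- *any two blocks share at most $\iota=\zeta^4\sigma/(4D^4)$ vertices.*

*Then every clustering $\mathcal C$ has a refinement $\mathcal C'$, each of whose non-singleton clusters lies inside a block, with*
$$t(\mathcal C)\le t(\mathcal C')+\zeta p(\mathcal C)+2\zeta\sigma n_0 .$$

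*Proof.* All degrees are at most $D\sigma$. A cluster $X$ with $|X|>2D\sigma/\zeta$ spans at most $D\sigma|X|/2\le\zeta\binom{|X|}2$ edges. Break it into singletons.

For any other cluster $X$, call a block $B$ *heavy* if $|X\cap B|\ge\tau=\zeta\sigma/D$. Let $Y$ be the union of the sets $X\cap B$ over heavy blocks, and let $I$ be the sum of their sizes. There are at most $I/\tau$ heavy blocks. By Cauchy–Schwarz,
$$I^2\le|Y|\sum_{B,B'\text{ heavy}}|X\cap B\cap B'|\le|Y|\,I+\frac{\iota|X|}{\tau^2}I^2\le|Y|\,I+\frac{\zeta}{2D}I^2 .$$
So $I\le(1+\zeta/D)|Y|$, and at most $I-|Y|\le\zeta|X|/D$ vertices of $X$ lie in two or more heavy blocks.

For each heavy block, form a cluster from the vertices of $X$ that lie in it and in no other heavy block. Make the other vertices of $X$ singletons. A lost edge either lies in a block that is not heavy, or has an endpoint in two heavy blocks. There are at most $D\tau|X|=\zeta\sigma|X|$ edges of the first kind and at most $\zeta\sigma|X|$ of the second. Summing over $X$ proves the lemma. $\square$

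We will also pad graphs with a disjoint star. A clustering that captures $x$ edges of a star has $p\ge x^2/2$. Therefore, for every $c>0$,
$$x\le\sqrt{2p}\le cp+1/(2c).\tag{4}$$

### B.2 Hard Coverage Instances

A Label Cover instance consists of a biregular bipartite graph with sides $L$ and $R$, and a map $\pi_{vw}:\Sigma\to\Sigma'$ for each edge. Labels $a_v\in\Sigma$ and $b_w\in\Sigma'$ satisfy the edge $vw$ if $\pi_{vw}(a_v)=b_w$. For every $\nu>0$ there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\nu$ fraction of edges can be satisfied (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

The next lemma is essentially due to Feige (1998) and Feige et al. (2004). We include a proof to make the bound $D$ explicit.

**Lemma B.2.** *For every $\xi\in(0,1)$ there is a $D\ge2$ for which the following is NP-hard. The input is an integer $k$ and an indexed family of subsets of a universe $U$. Each set has size $|U|/k$, and each element lies in at most $D$ sets. The task is to distinguish:*

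- *YES: $k$ of the sets partition $U$.*
- *NO: for every $j$, any $j$ sets cover at most a $1-e^{-j/k}+\xi$ fraction of $U$.*

*Proof.* Let $T=\ln(1/\xi)$, $r=\lceil3/\xi\rceil+1$, $h=\lceil3rT/\xi\rceil$ and $\nu=\xi/(3r^2h^2)$. The elements are the tuples $(w,v_1,\dots,v_r,\psi)$, where $w\in R$, each $v_i$ is a neighbor of $w$, and $\psi:\Sigma'\to[r]$. Such an element belongs to the set $S_{v,a}$ if $v$ is a neighbor of $w$ and $v_i=v$ for $i=\psi(\pi_{vw}(a))$.

Let $k=|L|$. By biregularity, each set has size $|U|/k$. Each element lies in at most $D=r|\Sigma|$ sets. For a satisfying labeling, an element lies in $S_{v,a_v}$ exactly when $v=v_{\psi(b_w)}$. So these $k$ sets partition $U$.

In the NO case, choose $j=xk$ sets. We may assume $x\le T$, since otherwise the bound exceeds $1$. Let $A_v$ be the set of labels chosen at $v$. For a uniform element, each $v_i$ is uniform in $L$, so $\mathbb E|A_{v_i}|=x$.

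Put $B_i=\pi_{v_iw}(A_{v_i})$. The element is uncovered exactly when $\psi(b)\ne i$ for all $i$ and all $b\in B_i$. If the $B_i$ are pairwise disjoint, this has probability at least $(1-1/r)^{\sum_i|A_{v_i}|}$ over $\psi$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/r)^{rx}-\Pr[\text{two of the }B_i\text{ meet}].$$
The first term is at least $e^{-x}e^{-x/(r-1)}\ge e^{-x}-\xi/3$.

Some $|A_{v_i}|$ exceeds $h$ with probability at most $rT/h\le\xi/3$. Let $\omega$ be the probability that $B_1$ meets $B_2$ and $|A_{v_1}|,|A_{v_2}|\le h$. Label each $v$ uniformly from $A_v$. Label each $w$ by picking a uniform neighbor $v'$ and projecting a fresh uniform label from $A_{v'}$. Use arbitrary labels when these sets are empty. In expectation this satisfies at least an $\omega/h^2$ fraction of the edges, so $\omega\le h^2\nu$.

By a union bound over pairs of indices, two of the $B_i$ meet with probability at most $\xi/3+r^2h^2\nu=2\xi/3$. The uncovered fraction is therefore at least $e^{-x}-\xi$. $\square$

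### B.3 Proof of Theorem 3.1 and Corollary 3.2

**Construction.** Apply Lemma B.2 with $\xi=\delta/20$. Let $\zeta=\xi P_0$ and $N=\lceil4D^4/\zeta^4\rceil$. For each $u\in U$, assign distinct indices $j(u,S)\in[D]$ to the sets $S$ containing $u$. Take the vertex set $U\times[N]^D$. For each set $S$ and each $i\in[N]$, define the block
$$B_{S,i}=\{(u,f):u\in S,\ f_{j(u,S)}=i\}.$$

Each block has size $\sigma=N^{D-1}|U|/k\ge N$. Two blocks share at most $\sigma/N$ vertices, and each vertex lies in at most $D$ blocks. With $K=kN$, the number of vertices is $n_0=K\sigma$.

Make every block a clique, so that Lemma B.1 applies. Let $M=n_0(\sigma-1)/2$. The graph has at most $DM$ edges. Add a disjoint star to bring the total to exactly $m=\ell M$.

**YES case.** The $K$ blocks coming from the partition of $U$ partition the $n_0$ vertices. Taking them as clusters, with the star's vertices as singletons, gives $t=p=M$. The precision is $1$ and the recall is $1/\ell$.

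**NO case.** We first show that any $j$ blocks cover at most $(1-e^{-j/K}+\xi)n_0$ vertices. Let $z_S$ be the fraction of the $N$ blocks of $S$ that are chosen. The covered fraction is
$$\mathbb E_{u\in U}\Big[1-\prod_{S\ni u}(1-z_S)\Big].$$
This equals the expected fraction of $U$ covered when each $S$ is picked independently with probability $z_S$. The expected number of sets picked is $j/N$. The bound now follows from Lemma B.2 and the concavity of $1-e^{-x}$.

Take any clustering, restrict it to the $n_0$ vertices, and let $\mathcal C'$ be the refinement from Lemma B.1. Let $c_1\ge c_2\ge\cdots$ be the sizes of its non-singleton clusters, each at most $\sigma$. The first $j$ of these clusters lie in at most $j$ blocks. So for $u\in(0,1]$,
$$\sum_j(c_j-\sigma u)_+=\max_{j\ge0}\,(c_1+\dots+c_j-j\sigma u)\le n_0\max_{x\ge0}\,(1-e^{-x}-xu+\xi)=n_0(1-u+u\ln u+\xi).$$
Since $\int_0^1(1-u+u\ln u)\,du=1/4$,
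$$t(\mathcal C')\le\frac12\sum_jc_j^2=\sigma\int_0^1\sum_j(c_j-\sigma u)_+\,du\le\Big(\frac14+\xi\Big)\sigma n_0 .$$

Our choice of $N$ gives $\sigma n_0\le2(1+\xi)M$ and $1/(2\zeta)\le\xi M$. By Lemma B.1 and by (4) with $c=\zeta$, the original clustering satisfies
$$t\le\Big(\frac14+3\xi\Big)\sigma n_0+\frac1{2\zeta}+2\zeta p\le\Big(\frac12+8\xi\Big)M+2\zeta p .$$
If its precision is at least $P_0$, then $2\zeta p\le2\xi t$. Hence
$$t\le\frac{1/2+8\xi}{1-2\xi}\,M\le\Big(\frac12+10\xi\Big)M\le\Big(\frac12+\delta\Big)\frac m\ell.\qquad\square$$

*Proof of Corollary 3.2.* We may assume $\delta<1$. Apply Theorem 3.1 with $\delta/2$, an integer $\ell>\max\{D,1+1/\delta\}$, and $P_0=1/(2\ell)$.

The score is at most twice the smaller of precision and recall. So every clustering in the NO case has $F\le(1+\delta)/\ell$. In the YES case $F^*\ge2/(\ell+1)$, and
$$(1/2+\delta)F^*\ge\frac{1+2\delta}{\ell+1}>\frac{1+\delta}{\ell}.$$
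For any $\varepsilon$ below the gap in the last inequality, the score of the returned clustering distinguishes the two cases. $\square$

### B.4 Proof of Theorem 3.3

We may assume that $h$ is large.

**Construction.** Identify the vertices of $G_0$ with $\mathbb Z_h$. Choose a prime $q\in[4h^{10},8h^{10}]$. The vertices are the $n_0=q^2$ points of $\mathbb Z_q^2$, and the blocks are the lines with slopes $0,\dots,h-1$.

On a line of slope $j$, the point with first coordinate $x\in\{0,\dots,q-1\}$ has *role* $(x+j)\bmod h$. Join two points of the line if their roles are equal or adjacent in $G_0$. Call this graph $G_1$, and write $t_1$ for its edge counts. Each role occurs at most $b=\lceil q/h\rceil$ times on a line. Put
$$\kappa=kb,\qquad\Lambda=\kappa n_0,\qquad\theta=h^{-2}.$$

To form $G$, keep each edge of $G_1$ independently with probability $\theta$, and add a disjoint star with $\Lambda$ edges. The expected number of kept edges is at most $\theta n_0hq/2\le\Lambda/2$. So with high probability $\Lambda\le m\le2\Lambda$.

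**If $G_0$ has a $k$-clique.** Choose $\lceil h/k\rceil\le2h/k$ slopes uniformly at random. With probability at least $1-1/e$, a given point has a role in the clique for one of these slopes. Fix slopes for which at least $n_0/2$ points do, and assign each such point to one corresponding line.

This gives at most $2hq/k$ clusters, each a clique of $G_1$ with at most $\kappa$ points. Their average size is at least $qk/(4h)\ge\kappa/8$. Leave all other vertices as singletons. By convexity, $\Lambda/40\le t_1=p\le\Lambda/2$. With high probability at least $\theta\Lambda/80$ of these edges are kept, and then
$$F^*\ge\frac{2\theta\Lambda/80}{2\Lambda+\Lambda/2}=\frac\theta{100}.$$

**If all $k$-vertex subgraphs have density at most $\eta$.** Since $G_0$ has an edge, $1/k\le\sqrt\eta$. Every vertex set $X$ of $G_0$ spans at most $\eta\big(\binom{|X|}2+\binom k2\big)$ edges. This follows by averaging if $|X|\ge k$, and by enlarging $X$ otherwise.

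Consider $s$ points on one line, of which $s_i$ have role $i$. Let $X$ contain each $i$ independently with probability $s_i/b$. Taking expectations in the bound above shows that the points span at most $\eta(s^2+\kappa^2)/2$ edges between different roles. They span at most $sb/2\le\sqrt\eta\,\kappa s/2$ edges within roles. If $s\ge\sqrt\eta\,\kappa$, the total is therefore at most
$$\eta s^2/2+\sqrt\eta\,\kappa s .$$
The same bound holds for smaller $s$, because there are at most $s^2/2$ pairs.

Lemma B.1 applies with $\sigma=q$, $D=h$ and $\zeta=\sqrt\eta/h$, since two lines share at most one point and $\zeta^4q/(4h^4)\ge1$. Using $s^2\le4\binom s2$ for $s\ge2$, every clustering satisfies
$$t_1\le2\eta p+\sqrt\eta\,\Lambda+\zeta p+2\zeta qn_0\le3\sqrt\eta\,(p+\Lambda).$$

A binomial variable $Y$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$, so $\Pr[Y\ge2\mathbb EY+c]\le e^{-c}$. There are at most $n_0^{n_0}$ clusterings of the points. Hence, with high probability, each of them captures at most $2\theta t_1+2n_0\ln n_0$ kept edges.

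Since $\kappa\ge4h^9$, we have $2n_0\ln n_0\le\theta\sqrt\eta\,\Lambda$. By (4) with $c=\theta\sqrt\eta$, the star contributes at most $\theta\sqrt\eta\,(p+\Lambda)$ edges. Altogether $t\le8\theta\sqrt\eta\,(p+\Lambda)$. As $m\ge\Lambda$, this gives $F^*\le16\theta\sqrt\eta$. $\square$

### B.5 Proof of Proposition 3.4

Let $g=\lfloor1+\gamma\rfloor\ge16$. Form $\lfloor n/(2g)\rfloor$ groups, each with $g$ left and $g$ right vertices, and leave the other vertices isolated. Join each left vertex to an independent uniform right vertex of its group. Then $m\ge n/4$. The weak score is $1$ on the left–right pairs within a group and $0$ elsewhere, so $\mu(\gamma)=0$.

Match each non-isolated right vertex to one of its neighbors. This clustering has precision $1$, so its Jaccard index equals its recall. Hence $\mathbb E\,\varphi(F^*)\ge1-1/e$, and the algorithm must achieve $\mathbb EF\ge0.99\,(1-1/e-0.1)>1/2$.

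Fix the algorithm's random bits, and let $Q$ be its budget. Call a left vertex *exposed* once its edge has been found or at least $g/2$ of its candidate pairs have been queried. A query at an unexposed vertex finds its edge with conditional probability at most $2/g$. At most $2Q/g$ vertices receive $g/2$ queries. So the number $X$ of exposed vertices has $\mathbb EX\le4Q/g$.

Given all the answers, each pair at an unexposed left vertex is an edge with probability at most $2/g$. The output therefore has $\mathbb E[t\mid\text{answers}]\le X+2p/g$, and
$$\frac12<\mathbb EF\le\frac{2\,\mathbb EX}{m}+\frac4g\le\frac{32Q}{gn}+\frac14 .$$
Thus $Q>gn/128=\Omega(\gamma n)$. $\square$
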